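# The limits of assignment-endpoint reduction under latent sequential ignorability

Claude

*Autonomous unpublished manuscript*

## Abstract

For two treatment periods with a binary intermediate response, Ohnishi (2026) showed that sharp population bounds under latent sequential ignorability need only the two extreme latent treatment probabilities in each response cell. That paper asked whether the reduction survives restrictions that link latent outcome-mean gaps across cells. We answer this for bounded outcomes, a fixed response coupling and a positivity margin $\epsilon$. On finitely many cells, a closed restriction always permits a reduction preserving population outcome laws if and only if each cell's gaps can be shrunk separately. If they can only be shrunk together, the worst factor by which an endpoint search understates the largest compatible bias is exactly
$$(1-\epsilon)\left\{1+\frac{\log\{1/(2\epsilon)\}}{1-2\epsilon}\right\}.$$
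We also find the exact factor for $N$ linked cells. The factor for principal effects equals the population factor for $N+1$ cells, and equality of gaps is a worst case for both. Adding candidates cell by cell does not restore sharpness. With $k$ candidates per cell, chosen without reference to the linking restriction, the best worst-case relative error is of order $k^{-1}\log\{(1-\epsilon)/\epsilon\}$.

## 1 Introduction

A patient's second treatment may depend on traits that the study did not record, and these traits may also predict the final outcome. Analysts often limit such confounding by assuming that a hidden trait has the same association with the outcome in different subgroups. For example, frailty may be assumed to lower recovery rates equally among early responders and nonresponders. Assumptions of this kind are common in sensitivity analysis with a binary confounder (Imbens, 2003; VanderWeele and Arah, 2011).

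We study what they do to sharp bounds under latent sequential ignorability (LSI). Under LSI, the hidden trait is the pair of potential intermediate responses (Frangakis and Rubin, 2002; Ricciardi et al., 2020). With a binary response, each recorded history, or cell, contains at most two response types. Ohnishi (2026) moves their treatment probabilities to a feasible endpoint while shrinking the gap between their outcome means, so that population outcome laws do not change. The amount of shrinkage differs between cells, which can destroy a restriction such as equal gaps. The discussion in that paper leaves open which linking restrictions permit a coordinated contraction.

Section 3 characterizes the closed restrictions on finitely many cells for which the reduction always holds. Our main result then measures the failure for restrictions preserved by common shrinkage, a class that includes every convex restriction containing zero. For each positivity margin and each number of linked cells, we find the exact worst-case ratio between the largest compatible bias and the largest bias at endpoint assignments. The population examples have binary outcomes, equal gaps and no treatment effect for anyone. An endpoint search nevertheless reports a positive lower bound, which approaches the entire spurious contrast in relative terms as the margin decreases and the number of cells grows.

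Section 4 considers adding interior candidates in each cell. For lists that do not adapt to the linking restriction, we determine the best worst-case relative error within a constant factor. We also find the asymptotically exact list length needed for any fixed accuracy as the margin tends to zero.

The model, the cellwise contraction and a one-cell counterexample for principal effects are due to Ohnishi (2026). Moving two mixture components along the line that joins them is a standard device (Henry et al., 2014), as is rounding many variables with one random threshold (Lovász, 1983; Bertsimas et al., 1999). Our logarithmic loss parallels that of a single posted price (Balcan et al., 2008), and our extremal cell weights adapt the equal-revenue distributions of that literature (Kremer and Snyder, 2018). Here the rounding must also reproduce both observed outcome laws through one treatment mechanism. Recent bounds for discrete confounders (Jun and Zincenko, 2026) and for departures from principal ignorability (Chen et al., 2026) concern different models.

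## 2 Sequential decisions and linked response cells

### 2.1 Data and assignment assumptions

The data are $(X,Z_1,S,Z_2,Y)$. Covariates $X$ lie in a standard Borel space $\mathcal X$, the treatments $Z_1,Z_2$ and the response $S$ are binary, and $Y$ is bounded. The response profile is $U=(S(0),S(1))$, and the potential outcomes are $Y(j,a)$. Fix $0<\epsilon<1/2$.

**Assumption 1** (LSI with a specified coupling).

(a) $S=S(Z_1)$ and $Y=Y(Z_1,Z_2)$.

(b) Given $X$, the treatment $Z_1$ is independent of the profile and potential outcomes jointly. Given $(X,Z_1,U)$, the treatment $Z_2$ is independent of the potential outcomes.

(c) $\mathbb P(Z_1=1\mid X)$ and $\mathbb P(Z_2=1\mid X,Z_1,U)$ lie in $[\epsilon,1-\epsilon]$.

(d) The coupling $e_u(X)=\mathbb P(U=u\mid X)$ is specified and reproduces the observed response margins.

Assumption 1 is maintained throughout.

### 2.2 Cells, models and targets

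A *cell* $c=(x,j,s)$ is a value of $(X,Z_1,S)$. Its two types are distinguished by $V=S(1-j)$. Within the cell, write $w$ for the probability of $V=1$ and $q$ for the probability of $Z_2=1$. Write $F_a$ for the observed outcome law given $Z_2=a$, with mean $\mu_a$. Cells with $w\in\{0,1\}$ have identified outcome laws, so only the *mixed* cells, with $0<w<1$, enter the optimization.

Type $V=1$ is treated with probability $h=h_1$, and type $V=0$ with probability $h_0=(q-wh)/(1-w)$. Let $\mathcal H$ be the interval of $h$ on which both lie in $[\epsilon,1-\epsilon]$. It contains $q$. The shares of type $V=1$ in the two treatment groups are
$$t_1(h)=\frac{wh}{q},\qquad t_0(h)=\frac{w(1-h)}{1-q}.$$

A *model* measurably specifies, in each mixed cell, an assignment $h\in\mathcal H$ and laws $G_{av}$ for $Y(j,a)$ in type $v$, subject to
$$F_a=t_a(h)G_{a1}+\{1-t_a(h)\}G_{a0},\qquad a=0,1. \tag{1}$$
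Every compatible full-data law gives a model. Conversely, a model gives a compatible full-data law by drawing $U$ from the coupling, the potential outcomes from the $G_{av}$, and the treatments with their stated probabilities (Ohnishi, 2026, proof of Theorem 1). In an *endpoint model*, $h$ is an endpoint of $\mathcal H$ in every mixed cell.

Let $m_a(v)$ be the mean of $G_{av}$. The *gaps* are $\delta_a=m_a(1)-m_a(0)$. By (1), the latent means and the population cell laws $\overline G_a=wG_{a1}+(1-w)G_{a0}$ satisfy
$$m_a(v)=\mu_a+(v-t_a)\delta_a,\qquad \overline G_a=F_a-(t_a-w)(G_{a1}-G_{a0}). \tag{2}$$

A *linear target* has the form
$$T=\mathbb E\sum_{j,a}\kappa_{j,a,U}(X)\,Y(j,a)$$
with bounded coefficients. It is a *population target* if the coefficients do not depend on $U$. Examples are $\psi(j,a)=\mathbb E\,Y(j,a)$ and differences of these means. Effects within a principal stratum of positive mass are also linear targets.

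Let $T_0$ be the identified value of $T$ when all gaps vanish. For a population target, this is the g-formula value. By (2), a model has *bias*
$$b=T_0-T=\int\sum_a\beta_a(h)\,\delta_a\,d\nu,\qquad \beta_a=w\kappa_{a1}(t_a-1)+(1-w)\kappa_{a0}t_a. \tag{3}$$
Here $\kappa_{av}$ is the coefficient for type $v$. The measure $\nu$ on mixed cells integrates over $X$ and gives $(j,s)$ the weight $\mathbb P(S=s\mid Z_1=j,X)$. Each $\beta_a$ is affine in $h$. For population targets it is a multiple of $h-q$.

### 2.3 Restrictions across cells

A *restriction* is a nonempty set $\mathcal C$ of gap functions $c\mapsto\delta_c=(\delta_{c0},\delta_{c1})$. A model is *admissible* if its gaps belong to $\mathcal C$. We call $\mathcal C$ *scalable* if $\alpha\mathcal C\subseteq\mathcal C$ for every constant $\alpha\in[0,1]$. Equal gaps, monotone or Lipschitz gaps, and linear regression models for the gaps are all scalable.

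A restriction has *order at most $N$* if the mixed cells can be divided into blocks of at most $N$ cells that may be shrunk separately. That is, $\mathcal C$ is preserved under multiplication by every measurable $[0,1]$-valued function that is constant on blocks. When $\mathcal X$ is infinite, we require the blocks to come from a fixed partition of the four labels $(j,s)$ at each $x$. By convention, order at most $\infty$ means scalable. The cellwise restrictions of Ohnishi (2026), including the effect budget $|\delta_1-\delta_0|\le\gamma$, have order one.

For a scalable restriction, define
$$B=\sup\{b:\text{admissible models}\},\qquad B^{\rm E}=\sup\{b:\text{admissible endpoint models}\}.$$
Zero gaps are compatible with every assignment, so $0\le B^{\rm E}\le B$. The sharp lower bound for $T$ is $T_0-B$. An endpoint search, with the outcome laws fully optimized, reports $T_0-B^{\rm E}$. Upper bounds follow by replacing $T$ with $-T$.

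## 3 Population and principal effects under linked restrictions

### 3.1 Moving an assignment

The first lemma gives a fraction of the gaps that can be retained when an assignment moves. To compare cells, parametrize $\mathcal H$ by a *standardized assignment* $z\in[\epsilon,1-\epsilon]$, using the nondecreasing affine map onto $\mathcal H$. If $\mathcal H$ is a singleton, represent its point by $z=\epsilon$. Put
$$\sigma(z,z')=\min\left\{\frac z{z'},\frac{1-z}{1-z'}\right\}.$$

**Lemma 1** (Transport within a cell). *Suppose $h$ and $(G_{av})$ satisfy (1). Let $h'\in\mathcal H$, and let $z,z'$ be the standardized values of $h,h'$. Suppose $\alpha\in[0,1]$ satisfies either*

*(i) $h-q=\alpha(h'-q)$, or*

*(ii) $\alpha\le\sigma(z,z')$.*

*Then*
$$G'_{av}=F_a+\alpha\{v-t_a(h')\}(G_{a1}-G_{a0})$$
*are probability laws that satisfy (1) at $h'$ and have gaps $\alpha\delta$. Under (i), both population cell laws are unchanged.*

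The proof is in Section S1.1. Part (i) is the contraction of Ohnishi (2026). Part (ii) allows movement in either direction, at a cost that depends only on the standardized assignments.

Our examples use a cell for which part (ii) is exact. A *symmetric cell with parameter $z\in[\epsilon,1-\epsilon]$* has
$$w=q=\tfrac12,\qquad F_1=\operatorname{Bernoulli}(z),\qquad F_0=\operatorname{Bernoulli}(1-z).$$
These observed laws arise from $h=z$ and $Y(j,0)=Y(j,1)=V$. Here $\mathcal H=[\epsilon,1-\epsilon]$, $t_1=h$ and $t_0=1-h$. Requiring the means in (2) to lie in $[0,1]$ shows that the compatible gaps at $h$ are exactly
$$-\sigma(z,1-h)\le\delta_a\le\sigma(z,h),\qquad a=0,1. \tag{4}$$
The cell's bias for $\psi(j,1)-\psi(j,0)$ is
$$(h-\tfrac12)(\delta_0+\delta_1). \tag{5}$$
Both (4) and (5) are unchanged by the reflection $(h,\delta)\mapsto(1-h,-\delta)$.

### 3.2 Restrictions that permit an exact reduction

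**Theorem 1** (Scope of the law-preserving reduction). *Let $\mathcal X$ be finite, and let $\mathcal C$ be a closed restriction on the $4|\mathcal X|$ cells. The following are equivalent.*

*(i) For every observed law with bounded outcomes and every coupling under which all cells are mixed and have positive probability, admissible models and admissible endpoint models attain the same collections of population marginal laws of the $Y(j,a)$.*

*(ii) $\mathcal C$ has order one.*

The proof is in Section S1.2. Statement (i) allows any replacement model, including one in which changes in different cells offset each other. This freedom adds no restrictions to those that cellwise contraction already handles.

An average budget $\int|\delta_1-\delta_0|\,d\nu\le\gamma$ has order one and therefore permits the reduction. A linear subspace has order one only if it is a direct sum of cellwise subspaces. Every other linear model for the gaps fails (i). The failure also affects scalar bounds.

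**Example 1** (Equal gaps in two response cells). Omit covariates, and take independent potential responses with $\mathbb P\{S(0)=1\}=1/2$. Under $Z_1=1$, let cell $S=0$ be symmetric with parameter $\epsilon$ and have probability $p$, where $0<p<(1-p)(1-2\epsilon)$. Let cell $S=1$ be symmetric with parameter $z\in(\epsilon,1-\epsilon)$. Require the two cells to have the same gap vector, and consider $\psi(1,1)-\psi(1,0)$.

For a model with positive bias, reflection lets us assume $\delta_0+\delta_1>0$. With $d=\max(\delta_0,\delta_1)$, equations (4) and (5) give
$$b\le p\min\{(1-2\epsilon)d,\,2\epsilon-d\}+(1-p)\min\{(1-2\epsilon)d,\,2z-d\}.$$
The right side has its unique maximum at $d=z/(1-\epsilon)$. Equality there holds exactly when $\delta_0=\delta_1=d$, cell $S=1$ has assignment $1-\epsilon$, and cell $S=0$ has assignment
$$h_\star=\epsilon(1-\epsilon)/z.$$
For instance, $\epsilon=0.1$, $p=1/4$ and $z=0.3$ give $B=1/6$ and $B^{\rm E}=2/15$. As $z$ varies, $h_\star$ covers the interior of $\mathcal H$ while the observed law in cell $S=0$ stays fixed. Hence no finite list computed from that cell's observed law always contains an optimal assignment.

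### 3.3 The exact loss from an endpoint search

Define $K_1=1$ and, for $n\ge1$,
$$K_{n+1}=(1-\epsilon)\left[1+\frac{n\{1-(2\epsilon)^{1/n}\}}{1-2\epsilon}\right],\qquad K_\infty=(1-\epsilon)\left[1+\frac{\log\{1/(2\epsilon)\}}{1-2\epsilon}\right].$$
The sequence $K_N$ increases to $K_\infty$. For fixed $N$, it tends to $N$ as $\epsilon\downarrow0$.

**Theorem 2** (Sharp loss factors). *Let $1\le N\le\infty$, with $\infty+1=\infty$.*

*(a) For every observed law, coupling and restriction of order at most $N$,*
$$B\le K_NB^{\rm E}\ \text{ for population targets},\qquad B\le K_{N+1}B^{\rm E}\ \text{ for all linear targets}.$$

*(b) Neither constant can be lowered for any $\epsilon$ or $N$. This remains true when the restriction is equality of the gap vectors in a finite set of at most $N$ cells, all with $w=q=1/2$. The population examples use $\psi(1,1)-\psi(1,0)$ and a binary outcome. The other examples use the same contrast in stratum $U=(1,1)$ and an outcome with at most three values.*

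*Proof of part (a).* Fix an admissible model with standardized assignments $z_c$, gaps $\delta$ and bias $b$.

*A rounding identity.* Let $\tau$ be an auxiliary random variable. Suppose we have jointly measurable standardized assignments $z_c^\tau$ and a factor $\alpha(\tau)>0$, common to all cells, such that
$$\mathbb E_\tau z_c^\tau=z_c,\qquad \alpha(\tau)\le\sigma(z_c,z_c^\tau). \tag{6}$$
Lemma 1(ii) gives a model with assignments $z^\tau$ and gaps $\alpha(\tau)\delta$. It is admissible because the restriction is scalable. Write $b^\tau$ for its bias. Since (3) is affine in the assignments and linear in the gaps, Fubini's theorem gives
$$b=\mathbb E_\tau\{b^\tau/\alpha(\tau)\}. \tag{7}$$

*Arbitrarily many linked cells.* Put $y_c=\min(z_c,1-z_c)$, and let $\tau$ be uniform on $(\epsilon,1-\epsilon)$. Send $z_c$ to its farther endpoint if $\tau\le y_c$, and to its nearer endpoint otherwise. At $z_c=1/2$, regard $\epsilon$ as the nearer one. The farther endpoint has probability $(y_c-\epsilon)/(1-2\epsilon)$, so $\mathbb E_\tau z_c^\tau=z_c$.

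The value of $\sigma$ is $y_c/(1-\epsilon)$ at the farther endpoint and $(1-y_c)/(1-\epsilon)$ at the nearer one. Thus (6) holds with
$$\alpha(\tau)=\frac{\min(\tau,1/2)}{1-\epsilon}. \tag{8}$$
Direct integration gives $\mathbb E_\tau\{1/\alpha(\tau)\}=K_\infty$. Since $b^\tau\le B^{\rm E}$, equation (7) gives $b\le K_\infty B^{\rm E}$.

*Finite blocks.* Apply the same rounding within one block. Suppose $n\ge1$ of its cells have interior assignments, with ordered values $y_1\le\dots\le y_n\le1/2$, and put $y_0=\epsilon$. Condition (6) now holds with
$$\alpha(\tau)=\frac{y_i}{1-\epsilon}\ \text{ for }y_{i-1}<\tau\le y_i,\qquad \alpha(\tau)=\frac{1-y_n}{1-\epsilon}\ \text{ for }\tau>y_n.$$
The arithmetic–geometric mean inequality gives
$$\frac{1-2\epsilon}{1-\epsilon}\,\mathbb E_\tau\frac1{\alpha(\tau)}=\sum_{i=1}^n\left(1-\frac{y_{i-1}}{y_i}\right)+1-\frac{\epsilon}{1-y_n}\le n\left\{1-\left(\frac\epsilon{y_n}\right)^{1/n}\right\}+1-\frac\epsilon{1-y_n}.$$
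The derivative of the last expression in $y_n$ is at least $\epsilon/y_n^2-\epsilon/(1-y_n)^2\ge0$. Evaluating at $y_n=1/2$ gives $\mathbb E_\tau\{1/\alpha(\tau)\}\le K_{n+1}$.

If the block's contribution to $b$ is positive, (7) shows that one of its finitely many rounded models retains at least the fraction $1/K_{n+1}$ of it. Choose the first such model. If the contribution is not positive, use zero gaps and the lower endpoints. A block with $n=0$ needs no change. These choices are measurable and multiply each block's gaps by one factor, so the combined model is admissible. Summing or integrating over blocks gives $b\le K_{N+1}B^{\rm E}$.

*Population targets.* Before rounding, write $h_c-q_c=\alpha_c(h_c^*-q_c)$, where $h_c^*$ is an endpoint and $\alpha_c\in[0,1]$. Take $\alpha_c=0$ if $h_c=q_c$. Let $\bar\alpha$ be the largest $\alpha_c$ in the block. If $\bar\alpha=0$, the block contributes no bias. Otherwise, move every assignment to $q_c+(h_c-q_c)/\bar\alpha$, which is feasible, and multiply all gaps in the block by $\bar\alpha$. By Lemma 1(i), this preserves population targets. At least one cell is now at an endpoint, so the preceding step applies with $n\le N-1$. ∎

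The proof of part (b) is in Section S1.3. Table 1 evaluates the constants at the two margins used by Ohnishi (2026).

**Table 1.** Worst-case ratios $B/B^{\rm E}$ for population targets.

| $\epsilon$ | $K_1$ | $K_2$ | $K_4$ | $K_8$ | $K_\infty$ |
|---|---|---|---|---|---|
| 0.08 | 1 | 1.84 | 2.42 | 2.69 | 2.93 |
| 0.005 | 1 | 1.99 | 3.36 | 4.39 | 5.62 |

For a population target and a restriction of order at most $N$, dilating the endpoint interval about $T_0$ by $K_N$ always covers the identified set. No smaller dilation does so for all laws and restrictions of that order.

The extremal population laws are generated with $Y(1,0)=Y(1,1)$, so their positive g-formula contrast $T_0$ is entirely bias. For $N\ge2$, the endpoint search excludes the true effect of zero and reports a lower bound arbitrarily close to $(1-1/K_N)T_0$.

At $N=1$, Theorem 2 also applies to the cellwise model of Ohnishi (2026). An endpoint search for a principal effect loses at most the factor $K_2=2(1-\epsilon)$, for any bounded outcome laws and any effect budget. Example 1 of that paper has exactly this ratio and is therefore a worst case.

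Scalability cannot be dropped. In a symmetric cell with parameter $z\in(1/2,1-\epsilon)$, the restriction $\delta\in\{(0,0),(1,1)\}$ allows bias $2z-1>0$ at $h=z$, but only zero bias at the endpoints.

For population contrasts, a large ratio requires a bias that is small relative to the outcome range. The next bound does not involve $\epsilon$.

**Corollary 1** (A bound free of the margin). *Suppose $Y\in[0,1]$, the restriction is scalable and $T=\psi(j,1)-\psi(j,0)$. If $0<B^{\rm E}\le1/2$, then*
$$B\le B^{\rm E}\left\{2+\log\frac1{2B^{\rm E}}\right\}.$$

The proof is in Section S1.4.

## 4 Longer lists of candidate assignments

For principal effects with binary outcomes, Ohnishi (2026) recovers sharp bounds by adding finitely many interior candidates in each cell. Example 1 shows that such lists cannot be exact under linked restrictions. We now determine how accurate they can be.

A *$k$-point rule* measurably maps a cell's $(w,q,F_0,F_1)$ to at most $k$ points of $\mathcal H$, including both endpoints. Let $B^{\rm R}$ be the supremum of the bias over admissible models that use only listed assignments. All combinations of candidates across cells are allowed. Let $\Lambda_k$ be the infimum of the constants $K$ for which some $k$-point rule satisfies $B\le KB^{\rm R}$ for every observed law, coupling, scalable restriction and linear target. Theorem 2 gives $\Lambda_2=K_\infty$. Put
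$$L=\log\frac{1-\epsilon}\epsilon,\qquad \Phi(D)=\frac D{1-e^{-D}}.$$
On $D>0$, the function $\Phi$ increases continuously from one to infinity.

**Theorem 3** (Accuracy of candidate lists).

*(a) For every $k\ge2$ and $0<\epsilon<1/2$,*
$$\max\left\{\frac{2L}k,\ 1+\frac L{2(k-1)}\right\}\le\Lambda_k\le1+\frac L{\lfloor k/2\rfloor}.$$

*(b) For fixed $K>1$, the least $k$ with $\Lambda_k\le K$ is $\{2+o(1)\}L/\Phi^{-1}(K)$ as $\epsilon\downarrow0$.*

*The lower bounds already hold for binary outcomes, the population contrast $\psi(1,1)-\psi(1,0)$ and a one-parameter linear model for the gaps.*

The proof is in Section S1.5. Part (a) shows that $\Lambda_k-1$ is of order $L/k$, uniformly in $k$ and $\epsilon$. For even $k$, it places $\Lambda_k$ in an interval of length one. At $\epsilon=0.005$, the shortest list guaranteeing $B\le1.05B^{\rm R}$ has between 54 and 212 candidates per cell.

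In the lower-bound example, all cells entering the target have the same observed law and coefficients, and $\delta_0=\delta_1$. Letting the rule also depend on a cell's target coefficients or on a constant effect budget would therefore not help.

## 5 Discussion

Linking the gaps changes the endpoint search from an exact method into an inner approximation. Theorem 2 gives the smallest dilation that always restores validity. Its sharpness concerns each bound separately, and we do not claim that both ends of an interval can be extremal together. Theorem 3 concerns lists formed cell by cell. It leaves room for methods that adapt to the linking restriction, such as optimizing directly over a common gap vector. The complexity of such methods for high-dimensional restrictions, and sampling inference for the resulting bounds, remain to be studied.

---

# Supplementary material

## S1 Proofs

In every construction below, $Z_1$ is a fair coin. Cells whose observed laws are not otherwise specified have $q=1/2$ and $Y=0$.

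### S1.1 Proof of Lemma 1

Let $f$ be any of $h_1$, $1-h_1$, $h_0$ and $1-h_0$, viewed as an affine function of the assignment. We first show that $f(h)\ge\alpha f(h')$.

Under (i), $f(h)=\alpha f(h')+(1-\alpha)f(q)\ge\alpha f(h')$.

Under (ii), regard $f$ as a function of the standardized assignment. It maps $[\epsilon,1-\epsilon]$ into itself, so its slope has absolute value at most one. Its affine extension therefore has $f(0)\ge0$ and $f(1)\ge0$. Hence
$$f(z)=(1-z)f(0)+zf(1)\ge\sigma(z,z')f(z').$$

Write $t=t_a(h)$ and $t'=t_a(h')$. Each of $t_a$ and $1-t_a$ is a positive multiple of one of the four functions $f$. Thus $t\ge\alpha t'$ and $1-t\ge\alpha(1-t')$. By (1),
$$G'_{av}=G_{a0}+\{t+\alpha(v-t')\}(G_{a1}-G_{a0}),$$
and the coefficient in braces lies in $[0,1]$ for both values of $v$. So $G'_{av}$ is a probability law.

The definition gives $t'G'_{a1}+(1-t')G'_{a0}=F_a$ and $G'_{a1}-G'_{a0}=\alpha(G_{a1}-G_{a0})$. Under (i), $\alpha(t'-w)=t-w$, so (2) shows that $\overline G_a$ is unchanged. ∎

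### S1.2 Proof of Theorem 1

Suppose (ii) holds. In each cell, write $h_c-q_c=\alpha_c(h_c^*-q_c)$ with $h_c^*$ an endpoint and $\alpha_c\in[0,1]$. Lemma 1(i) gives an endpoint model with the same population laws and gaps $(\alpha_c\delta_c)_c\in\mathcal C$.

Suppose (i) holds. Fix $\delta\in\mathcal C$ and factors $\alpha_c\in(0,1]$. We construct an observed law that forces $(\alpha_c\delta_c)_c\in\mathcal C$.

Choose $0<w<\frac12\min_c\alpha_c$. Let $X$ be uniform, and let $S(0)$ and $S(1)$ be independent Bernoulli$(w)$ variables given $X$. Every cell is then mixed with prevalence $w$. Put $q=\epsilon+w(1-2\epsilon)$ in every cell. Since $w<1/2$, we have $\mathcal H=[\epsilon,1-\epsilon]$, with
$$(1-\epsilon)-q=(1-w)(1-2\epsilon),\qquad \epsilon-q=-w(1-2\epsilon).$$

Take $h_c=q+\alpha_c(1-\epsilon-q)$. Let $G_{a0}$ and $G_{a1}$ be point masses at $y_c$ and $y_c+\delta_{ca}$. Choose the locations $y_c$ so that different cells have disjoint supports. This defines an observed law and an admissible model.

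By (i), some admissible endpoint model, with assignments $h'$ and gaps $\delta'$, has the same population marginal laws. Because $0<t_a<1$, its components in cell $c$ and arm $a$ are supported on $\{y_c,y_c+\delta_{ca}\}$. Hence $|\delta'_{ca}|\le|\delta_{ca}|$. The supports are disjoint between cells, so the two models also have the same population law in each cell. Equation (2) gives
$$(h'_c-q)\,\delta'_c=\alpha_c(1-w)(1-2\epsilon)\,\delta_c.$$

If $h'_c=1-\epsilon$, then $\delta'_c=\alpha_c\delta_c$. If $h'_c=\epsilon$, then $\delta'_c=-\alpha_c(1-w)\delta_c/w$. The multiplier has absolute value greater than one, which forces $\delta_c=\delta'_c=0$. In both cases $\delta'_c=\alpha_c\delta_c$, so $(\alpha_c\delta_c)_c\in\mathcal C$. Closedness extends this to factors equal to zero. ∎

### S1.3 Proof of Theorem 2(b)

The constant $K_1=1$ cannot be lowered because $B^{\rm E}\le B$ and $B$ can be positive. For each $n\ge1$, we show that $K_{n+1}$ is needed for a population contrast with $n+1$ linked cells and for a principal contrast with $n$ linked cells. Letting $n\to\infty$ then covers $N=\infty$.

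Put $g=(2\epsilon)^{-1/n}$ and $z_i=\epsilon g^i$ for $0\le i\le n$, so $z_0=\epsilon$ and $z_n=1/2$. Let $X=i$ with probability $p_i$, and take $e_{00}=e_{01}=e_{11}=1/3$. The only mixed cells under $Z_1=1$ are $(i,1,1)$, and they have $w=1/2$. The restriction gives these cells a common gap vector $(\delta_0,\delta_1)$. We initially allow $p_n=0$ while retaining the compatibility constraint from cell $n$. The last step removes this convention.

In each design, $\varphi$ is a nondecreasing affine function. Define
$$R(y)=\varphi(\epsilon)\sum_{i:z_i<y}p_i+\varphi(1-\epsilon)\sum_{i:z_i\ge y}p_i.$$
We will choose the weights so that, for some $A>0$,
$$R(y)=A/z_i\ \text{ on }(z_{i-1},z_i],\ 1\le i\le n,\qquad R(y)=2A\ \text{ on }(1/2,1-\epsilon]. \tag{S1}$$

*Population design.* Use symmetric cells with parameters $z_1,\dots,z_n$ and $z_{n+1}=1-\epsilon$. Take $\varphi(h)=2h-1$ and
$$p_i=\frac{z_1}2\left(\frac1{z_i}-\frac1{z_{i+1}}\right)\ (1\le i<n),\qquad p_n=0,\qquad p_{n+1}=\frac12+z_1.$$
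The weights sum to one, and telescoping gives (S1) with $A=(1-2\epsilon)z_1$. Omitting the common factor $2/3$, equation (5) gives
$$b=\frac{\delta_0+\delta_1}2\sum_ip_i\varphi(h_i),$$
where $h_i$ now denotes the assignment in cell $i$. If $b>0$, reflection lets us assume $\delta_0+\delta_1>0$. Put $d=\max(\delta_0,\delta_1)$.

*Principal design.* Use symmetric cells with parameters $z_1,\dots,z_n$, but transform the outcome in arm $a=1$ by $y\mapsto\eta(1-y)$, where $0<\eta\le1$. Then (4) applies to $\delta_0$ and $-\delta_1/\eta$. Stratum $U=(1,1)$ is type $V=1$, so (2) gives
$$b=\sum_ip_i\{h_i\delta_0-(1-h_i)\delta_1\}.$$
Take $\varphi(h)=h+\eta(1-h)$ and $d=\max(\delta_0,-\delta_1/\eta)$.

For $n=1$, the choice $\eta=p_1=1$ gives (S1) with $A=1/2$. For $n\ge2$, choose $\eta\in(0,1)$ with $\varphi(\epsilon)/\varphi(1-\epsilon)=2z_1$. This is possible because the ratio runs from $\epsilon/(1-\epsilon)<2z_1$ to $1>2z_1$. Put $A=z_1\varphi(1-\epsilon)$, and define $P_i$ by
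$$(1-P_i)\varphi(\epsilon)+P_i\varphi(1-\epsilon)=A/z_i.$$
Then $1=P_1>\dots>P_n=0$. The weights with tail sums $\sum_{l\ge i}p_l=P_i$ satisfy (S1).

*An interior model.* Take $h_i=z_i$, with gaps $(1,1)$ in the population design and $(1,-\eta)$ in the principal design. This model is admissible by (4). Since $\varphi$ is affine, its bias is
$$\sum_ip_i\varphi(z_i)=\frac1{1-2\epsilon}\int_\epsilon^{1-\epsilon}R(y)\,dy=A\left\{\frac{n(1-1/g)}{1-2\epsilon}+1\right\}=\frac{AK_{n+1}}{1-\epsilon}. \tag{S2}$$

*Endpoint models.* In either design, an admissible endpoint model with positive bias satisfies
$$0<b\le d\sum_ip_i\varphi(h_i),\qquad 0<d\le\sigma(z_i,h_i)\ \text{ for every }i.$$
Cell $n$ gives $d\le z_n/(1-\epsilon)$ at either endpoint. Let $l\ge1$ be the least index with $d\le z_l/(1-\epsilon)$. A cell $i<l$ cannot have $h_i=1-\epsilon$, so it has $h_i=\epsilon$. Since $\varphi$ is nondecreasing,
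$$b\le\frac{z_lR(z_l)}{1-\epsilon}=\frac A{1-\epsilon}. \tag{S3}$$

*Positive weights.* Replace $p_i$ by $(1-\zeta)p_i+\zeta\mathbb 1\{i=n\}$, with $0<\zeta<1$. All cells now have positive probability, and the constraints on $(h,\delta)$ are unchanged. Each cell's bias has absolute value at most one, so every model's bias changes by at most $2\zeta$. By (S2) and (S3), any constant below $K_{n+1}$ fails for sufficiently small $\zeta$. ∎

### S1.4 Proof of Corollary 1

Use the rounding with factor (8). The variable $\lambda=(\tau-\epsilon)/(1-2\epsilon)$ is uniform on $(0,1)$, and $\alpha(\tau)\ge\min(\lambda,1/2)$.

The quantity $b^\tau/\alpha(\tau)$ averages $(t_1-w)\delta_1-(t_0-w)\delta_0$ over the cells of arm $j$, with the shares evaluated at the rounded assignments. It is at most one because $|\delta_a|\le1$ and $w$ lies between $t_0$ and $t_1$. It is also at most $B^{\rm E}/\alpha(\tau)$. By (7),
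$$b\le\int_0^1\min\left\{1,\frac{B^{\rm E}}{\min(\lambda,1/2)}\right\}d\lambda=B^{\rm E}\left\{2+\log\frac1{2B^{\rm E}}\right\}.\qquad∎$$

### S1.5 Proof of Theorem 3

For a list $\epsilon=\ell_1\le\dots\le\ell_k=1-\epsilon$, put
$$D_i=\log\frac{\ell_{i+1}}{\ell_i},\qquad D_i'=\log\frac{1-\ell_i}{1-\ell_{i+1}},\qquad\Delta_i=\ell_{i+1}-\ell_i.$$
Both $\sum_iD_i$ and $\sum_iD_i'$ equal $L$.

*The upper bound in part (a).* Use the same list of distinct standardized assignments in every cell. Suppose all $D_i$ and $D_i'$ are at most $D$. Put $\rho=e^{-D}$ and $\Delta=\max_i\Delta_i$, so that $\Delta\le1-\rho$.

Write a standardized assignment as $z=(1-\lambda)\ell_i+\lambda\ell_{i+1}$. Its two neighbors satisfy
$$\sigma(z,\ell_{i+1})=\frac z{\ell_{i+1}}\ge\rho+(1-\rho)\lambda,\qquad \sigma(z,\ell_i)=\frac{1-z}{1-\ell_i}\ge\rho+(1-\rho)(1-\lambda).$$
The larger of these two ratios is at least their mediant, $1/(1+\Delta_i)$.

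Let $\tau$ be uniform on $(0,1)$. Send $z$ to the neighbor with the smaller ratio when $\tau$ is at most that neighbor's weight, which is $\lambda$ or $1-\lambda$. Otherwise send it to the other neighbor. Break ties in a fixed way. Then (6) holds with
$$\alpha(\tau)=\min\left\{\rho+(1-\rho)\tau,\ \frac1{1+\Delta}\right\}.$$
Since $\rho\le1/(1+\Delta)$, equation (7) shows that this rule achieves the factor
$$\mathbb E_\tau\frac1{\alpha(\tau)}=\frac{D+\Delta-\log(1+\Delta)}{1-\rho}\le\Phi(D)+\frac{\Delta^2}{2(1-e^{-D})}. \tag{S4}$$

Take $n=\lfloor k/2\rfloor$ and the list
$$\{\epsilon e^{iL/n},\ 1-\epsilon e^{iL/n}:0\le i\le n\}. \tag{S5}$$
It has at most $2n$ points and satisfies the preceding conditions with $D=L/n$. The right side of (S4) is at most $\Phi(D)+(1-e^{-D})/2$. This is at most $1+D$, because that inequality rearranges to $D\le\sinh D$.

*The lower bound in part (a).* Let the law of $X$ be proportional to the sum of $dx/x$ on $(\epsilon,1-\epsilon)$ and an atom of mass $1/\epsilon$ at $1-\epsilon$. Let the potential responses be independent fair coins given $X$. Make every cell under $Z_1=1$ symmetric with parameter $\epsilon$. A $k$-point rule gives all these cells the same list, which we pad to length $k$ by repeating points.

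Impose zero gaps under $Z_1=0$, and in cell $(x,1,s)$ impose
$$\delta_0=\delta_1=r\,(2s-1)\,\epsilon/x,\qquad r\in\mathbb R.$$
The value $r=0$ gives zero bias. Changing the sign of $r$ exchanges the roles of the two response values, so assume $r>0$. Put $\tilde h=h$ when $s=1$ and $\tilde h=1-h$ when $s=0$. By (4), compatibility means $\tilde h(x)\le x/r$. Since $\tilde h\ge\epsilon$ and $X$ has mass arbitrarily near $\epsilon$, we must have $r\le1$.

By (5), up to a common positive factor, each response value contributes
$$J=r\int_\epsilon^{1-\epsilon}\frac{\tilde h(x)-1/2}{x^2}\,dx+r\,\frac{\tilde h(1-\epsilon)-1/2}{\epsilon(1-\epsilon)}\le r\int_\epsilon^{1-\epsilon}\frac{\tilde h(x)}{x^2}\,dx$$
to the bias, with equality if $\tilde h(1-\epsilon)=1-\epsilon$. The admissible choice $r=1$ and $\tilde h(x)=x$ gives $J=L$ for both response values.

Now restrict the assignments to the list. For $s=1$, let $\ell(y)$ be the largest listed point not exceeding $y$. Then $\tilde h(x)\le\ell(x/r)$, and
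$$J\le\int_{\epsilon/r}^{(1-\epsilon)/r}\frac{\ell(y)}{y^2}\,dy=\left(\int_\epsilon^{1-\epsilon}+\int_{1-\epsilon}^{(1-\epsilon)/r}-\int_\epsilon^{\epsilon/r}\right)\frac{\ell(y)}{y^2}\,dy.$$
The second integral equals $1-r$, and the third is at least $1-r$. So $J$ is at most the first integral, which equals $\sum_i(1-e^{-D_i})$. For $s=0$, the reflected list gives the same bound with $D_i'$. Any factor achieved by the rule is therefore at least $2L/W$, where
$$W=\sum_{i=1}^{k-1}\{(1-e^{-D_i})+(1-e^{-D_i'})\}.$$

We bound $W$ in two ways. Concavity gives $W\le2(k-1)\{1-e^{-L/(k-1)}\}$. Since $\Phi(D)\ge1+D/2$,
$$\Lambda_k\ge\Phi\left(\frac L{k-1}\right)\ge1+\frac L{2(k-1)}.$$
Also, the $i$th summand of $W$ equals
$$1-e^{-(D_i+D_i')}+\frac{\Delta_i^2}{\ell_{i+1}(1-\ell_i)}.$$
The last term is at most $\Delta_i$, and $\sum_i\Delta_i\le1$. Concavity now gives
$$\Lambda_k\ge\frac{2L}{1+(k-1)\{1-e^{-2L/(k-1)}\}}\ge\frac{2L}k. \tag{S6}$$

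*Part (b).* Let $k$ be the least list length with $\Lambda_k\le K$, and put $D_K=\Phi^{-1}(K)$.

Fix $0<D<D_K$. Choose $\Delta>0$, independent of $\epsilon$, so that the right side of (S4) is at most $K$. Take (S5) with $n=\lceil L/D\rceil$, and add at most $\lceil1/\Delta\rceil$ equally spaced points so that no spacing exceeds $\Delta$. This list achieves the factor $K$ and has $2L/D+O(1)$ points. Letting $\epsilon\downarrow0$ and then $D\uparrow D_K$ gives $\limsup k/L\le2/D_K$.

Conversely, (S6) gives $k\ge2L/K\to\infty$. The numbers $D_\epsilon=2L/(k-1)$ are thus bounded, and (S6) gives
$$K\ge\frac{D_\epsilon}{1-e^{-D_\epsilon}+1/(k-1)}.$$
Every positive limit point $D$ of $D_\epsilon$ satisfies $\Phi(D)\le K$. Hence $\limsup D_\epsilon\le D_K$, and $\liminf k/L\ge2/D_K$. ∎
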